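# The Price of Double Robustness for Off-Policy Evaluation with Stochastic Action Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the double robustness of the Marginalized Doubly Robust (MDR) estimator can be extended. The Direct Method (DM) needs a regression model that is correct for each context and action, whereas MDR needs it to be correct for each embedding as well. We prove that closing this gap forfeits the logged embeddings. Being accurate whenever DM or MDR is unbiased is, up to constants, as hard as estimating with the embeddings deleted from the log. For Gaussian logging and Gaussian embeddings, we find the minimax error up to a vanishing term, uniformly over all evaluation policies. The resulting sample-size threshold is explicit, and it shows that only one third of a small embedding variance counts as exploration. In one family of problems, MDR has mean squared error at most $3/n$, while the optimal doubly robust rate is $(n\sqrt{\log n})^{-\alpha}$ with $\alpha$ arbitrarily close to zero.

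## 1. Introduction

Recommenders and other personalized systems are often assessed from logged data before a new policy is deployed, a task known as *Off-Policy Evaluation (OPE)*. The Doubly Robust (DR) estimator (Dudík et al., 2014) is a standard tool because it is unbiased whenever one of its two components, the Direct Method (DM) or Inverse Propensity Scoring (IPS), is justified. Its variance, however, grows with the number of actions. Saito and Joachims (2022) addressed this with Marginalized IPS (MIPS), which weights a possibly stochastic embedding of the action. Shimizu and Forastiere (2023) added a regression model to obtain MDR, and they asked about estimators that are doubly robust under other assumptions. The most natural other assumption is the one they state for DM, under which MDR can be biased.

We determine what it costs to cover that assumption. For every design and sample size, we show that the logged embeddings then improve the minimax error by at most a constant factor. We compute the cost for Gaussian embeddings, where the required sample size can exceed any fixed power of that of MDR. A limit theorem carries the conclusion over to categorical product embeddings.

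## 2. Background

The logged data $\mathcal D=\{(x_i,a_i,e_i,r_i)\}_{i=1}^n$ consist of independent draws of a context, action, embedding, and reward from
$$p(x)\,\pi_b(a|x)\,p(e|x,a)\,p(r|x,a,e).$$
Rewards lie in $[0,1]$, and $p(e|x,a)$ is a density with respect to counting or Lebesgue measure $de$. Let $q(x,a,e)$ and $q(x,a)$ be the conditional mean rewards. The target is the value $V(\pi_e)=\mathbb E_{\pi_e}[r]$ of an evaluation policy, where $\mathbb E_\pi$ and $\mathbb P_\pi$ refer to the process above with policy $\pi$. Accuracy is measured by the mean squared error (MSE) or its square root (RMSE).

We treat the *design*, meaning $p(x)$, $\pi_b$, $\pi_e$, and $p(e|x,a)$, as known. This only strengthens the lower bounds. A fixed regression model $\hat q(x,a,e)\in[0,1]$ is given. We write $\hat q(x,a)$ for its average over $p(e|x,a)$, and $\Delta=q-\hat q$ for its error.

Let $p_\star(x,e)=p(e|x,\pi_e)$ be the embedding density under the evaluation policy. For functions $g(x,e)$, $f(x,e)$, and $u(x,a)$, define
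$$(Tg)(x,a)=\int g(x,e)\,p(e|x,a)\,de,\qquad (T^*u)(x,e)=\mathbb E_{\pi_b(a|x)}[u(x,a)\,p(e|x,a)],$$
$$\|u\|_b^2=\mathbb E_{\pi_b}[u^2],\qquad \|f\|_1=\mathbb E_{p(x)}\!\int|f|\,de,\qquad \langle f,g\rangle=\mathbb E_{p(x)}\!\int fg\,de .$$
Then $\langle T^*u,g\rangle=\mathbb E_{\pi_b}[u\,Tg]$ and $\|T^*u\|_1\le\|u\|_b$.

## 3. Existing Estimators

### 3.1 Direct Method and Doubly Robust

DM averages $\mathbb E_{\pi_e(a|x_i)}[\hat q(x_i,a)]$ over the logged contexts. It is unbiased under the following condition.

**Assumption 3.1 (Correct Action-Level Regression).** $\hat q(x,a)=q(x,a)$ for all $x$ and $a$.

DR adds residuals weighted by $w(x,a)=\pi_e(a|x)/\pi_b(a|x)$ and keeps this guarantee. Its worst-case MSE has order $\mathbb E_{\pi_b}[w(x,a)^2]/n$, which is minimax for large $n$ when the rewards have no structure (Wang et al., 2017).

### 3.2 Marginalized Doubly Robust

With the marginal weight $w(x,e)=p(e|x,\pi_e)/p(e|x,\pi_b)$, MDR is
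$$\hat V_{\rm MDR}=\frac1n\sum_{i=1}^n\Big\{\mathbb E_{\pi_e(a|x_i)}[\hat q(x_i,a)]+w(x_i,e_i)\big(r_i-\hat q(x_i,a_i,e_i)\big)\Big\}.$$
Given common embedding support, MDR is unbiased under the next condition, and its RMSE is then at most $(\frac12+\mathbb E_{\pi_b}[w(x,e)^2]^{1/2})/\sqrt n$.

**Assumption 3.2 (Embedding-Level Error).** $\Delta(x,a,e)$ does not depend on $a$.

This is the local correctness condition of Saito et al. (2023), stated for stochastic embeddings. It covers both cases of Proposition 4.2 of Shimizu and Forastiere (2023). One case is $\hat q(x,a,e)=q(x,a,e)$. The other is no direct effect, $a\perp r\mid x,e$, with a model $\hat q(x,a,e)$ that ignores $a$.

Their proof uses the last restriction implicitly, and it cannot be dropped. Take a constant embedding, two uniformly logged actions, $q\equiv\frac12$, $\hat q=(1,0)$, and a policy that picks the first action. Then MDR has mean $1$, while the value is $\frac12$.

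For stochastic embeddings, Assumption 3.1 does not imply Assumption 3.2. Suppose that $r=\hat q(x,e)+U$, where $\mathbb E[U|x,a]=0$ but $U$ is correlated with the noise in $e$. Then DM and DR are unbiased, and MDR generally is not.

Later work learns the embedding (Chandak et al., 2025) or selects among surrogate-based estimators with pointwise asymptotic guarantees (Liu et al., 2026). To our knowledge, the minimax error over the union of the two assumptions has not been determined.

### 3.3 Minimax Linear Estimators

The minimax error of a linear functional is governed by a modulus of continuity. This holds over convex classes (Donoho, 1994; Polyanskiy and Wu, 2019) and over finite unions of them (Cai and Low, 2004; Juditsky and Nemirovski, 2018). In OPE, Mou et al. (2023) prove a lower bound of this kind and attain it for balls in reproducing kernel Hilbert spaces. Sharp extrapolation rates are known for analytic functions observed through a window (Batenkov et al., 2019) or across a fixed gap in overlap (arXiv:2612.45279).

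The duality step in Proposition 4.1 belongs to this tradition. Our contributions are the reduction of double robustness to a problem with hidden embeddings, and the sharp evaluation of the resulting modulus when the reward is assumed only to be bounded.

## 4. Proposed Estimator

### 4.1 Deconvolved Doubly Robust

A weight that depends only on $(x,a)$ preserves unbiasedness under Assumption 3.1. We therefore define the *Deconvolved Doubly Robust (DDR)* estimator
$$\hat V_{\rm DDR}=\frac1n\sum_{i=1}^n\Big\{\mathbb E_{\pi_e(a|x_i)}[\hat q(x_i,a)]+u(x_i,a_i)\big(r_i-\hat q(x_i,a_i)\big)\Big\},$$
where the signed weight $u$ nearly attains
$$\Phi_n=\inf_u\Big\{\|p_\star-T^*u\|_1+\frac{\|u\|_b}{\sqrt n}\Big\}.\tag{1}$$

The first term asks the reweighted actions to reproduce the target distribution of the embedding. The second controls the variance. DDR uses $p(e|x,a)$ but never reads the logged $e_i$.

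DDR is a population version of augmented minimax linear estimation (Hirshberg and Wager, 2021). The exact equation $T^*u=p_\star$ also underlies the pseudoinverse estimator (Swaminathan et al., 2017) and efficiency theory for instrumental variables (Severini and Tripathi, 2012).

### 4.2 Theoretical Analysis

We compare three minimax RMSEs, each taken over all estimators.

- $\mathcal R_n^{\rm emb}$: Assumption 3.2 holds.
- $\mathcal R_n^{\rm dr}$: Assumption 3.1 or Assumption 3.2 holds, and we do not know which.
- $\mathcal R_n^{\rm hid}$: Assumption 3.2 holds, but $e_1,\dots,e_n$ are deleted from $\mathcal D$.

**Proposition 4.1 (Double Robustness Forfeits the Logged Embeddings).** *For every design and every $n$,*
$$\Phi_n=\max\big\{\mathbb E_{\pi_e}[g(x,e)]:\ |g|\le1,\ \|Tg\|_b\le n^{-1/2}\big\}.\tag{2}$$
*If $\kappa\le\hat q\le1-\kappa$ for some $\kappa>0$, then both $\mathcal R_n^{\rm dr}$ and $\mathcal R_n^{\rm hid}$ lie in $[\kappa\Phi_n/6,\ 3\Phi_n/2]$. The upper bounds come from DDR.* The proof is in Appendix A.

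All our lower bounds use Bernoulli rewards. When $\hat q(x,a,e)$ ignores $a$, they therefore remain valid with Assumption 3.2 replaced by the full condition $a\perp r\mid x,e$.

**Proposition 4.2 (No Asymptotic Gain over DR).** *Let the action and embedding spaces be finite, and let $p(e|x,a)=p(e|a)$ with linearly independent vectors $p(\cdot|a)$. If the vanilla weight $w=w(x,a)$ exists and $\|w\|_b<\infty$, then $\sqrt n\,\Phi_n\to\|w\|_b$.* The proof is in Appendix A.

Proposition 4.2 shows that vanilla DR is then asymptotically optimal up to a constant, however small the marginal weights are.

The independence condition is generic. The simulation of Shimizu and Forastiere (2023) uses products of $d_e$ softmax distributions on ten categories. With independent Gaussian logits, the condition holds almost surely for up to $10^{d_e}$ actions. Indeed, a suitable maximal minor is analytic in the logits and is nonzero when the rows are close to distinct point masses.

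## 5. Gaussian Study

### 5.1 Data-Generating Process

Let actions and embeddings lie in $\mathbb R^d$, with
$$\pi_b(\cdot|x)=\mathcal N(\mu(x),\Sigma),\qquad p(\cdot|x,a)=\mathcal N(a,\Gamma),$$
where $\Sigma$ and $\Gamma$ are positive definite. The context distribution and the evaluation policy are arbitrary. In particular, $\pi_e$ may be deterministic.

Define two quadratic forms,
$$D_0(z)=\tfrac12z^\top(\Sigma+\Gamma)^{-1}z,\qquad D(z)=\tfrac12\int_0^1z^\top\big(\Sigma+2v(1-v)\Gamma\big)^{-1}z\,dv,$$
and the target mass outside the corresponding ellipsoids,
$$P_n^0=\mathbb P_{\pi_e}\big(D_0(e-\mu(x))>\log n\big),\qquad P_n=\mathbb P_{\pi_e}\big(D(e-\mu(x))>\log n\big).$$
Since $D\ge D_0$, we have $P_n\ge P_n^0$.

### 5.2 Results

Our main result says that double robustness shrinks the effective embedding support from the ellipsoid $\{D_0\le\log n\}$ to the ellipsoid $\{D\le\log n\}$.

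**Proposition 5.1 (Effective Embedding Support).** *Let $n\ge3$ and $\varepsilon=(\log n)^{-1/8}$. For every evaluation policy,*
$$\Phi_n=P_n+O(\varepsilon).$$
*If $\hat q\equiv\frac12$, then also*
$$\mathcal R_n^{\rm emb}=\frac{P_n^0}2+O(\varepsilon),\qquad \mathcal R_n^{\rm dr}=\max\Big\{\frac{P_n}4,\frac{P_n^0}2\Big\}+O(\varepsilon),\qquad \mathcal R_n^{\rm hid}=\frac{P_n}2+O(\varepsilon).$$
*The implied constants depend only on $\Sigma$ and $\Gamma$.* The proof is in Appendices B and C.

Proposition 5.1 gives a sharp sample-size threshold. Let $\pi_e$ play $\mu(x)+\theta+\xi$, where $\xi$ has a fixed law, and let $|\theta|\to\infty$. Then $D(e-\mu(x))/D(\theta)\to1$ in probability. Since $\Phi_n$ is nonincreasing in $n$, for each fixed $\delta\in(0,1)$,
$$\Phi_n\to1\ \text{ if }\log n\le(1-\delta)D(\theta),\qquad \Phi_n\to0\ \text{ if }\log n\ge(1+\delta)D(\theta).$$

For $\xi\sim\mathcal N(0,\Sigma)$, the thresholds compare as follows. The last row is the importance sampling threshold of Chatterjee and Diaconis (2018).

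| Estimator | Threshold for $\log n$ | Ratio to $D_0(\theta)$ when $\Sigma=\Gamma$ |
|---|---|---|
| Truncated MDR, under Assumption 3.2 | $D_0(\theta)$ | $1$ |
| Best doubly robust estimator | $D(\theta)$ | $\frac2{\sqrt3}\log(2+\sqrt3)\approx1.52$ |
| IPS | $\frac12\theta^\top\Sigma^{-1}\theta$ | $2$ |

MDR benefits as if the logging covariance were $\Sigma+\Gamma$. Because $\int_0^12v(1-v)\,dv=\frac13$, Jensen's inequality gives
$$D(\theta)\ge\tfrac12\theta^\top(\Sigma+\Gamma/3)^{-1}\theta,$$
with equality to first order in $\Gamma$. A doubly robust estimator can thus count at most one third of the embedding variance as exploration.

At the other extreme, take $d=1$, $\Gamma=1$, and $\Sigma=\sigma^2\to0$. Then $D/D_0\sim2\log(1/\sigma)$ by (4) below, so no fixed power of the MDR sample size suffices.

The loss also appears in the convergence rate for a fixed pair of policies.

**Proposition 5.2 (Exact Polynomial Rate).** *Let $d=1$, $\Gamma=1$, $\pi_b=\mathcal N(0,\sigma^2)$, and $\pi_e=\mathcal N(0,\sigma_e^2)$ with $\sigma_e^2>2\sigma^2$. Put $\tau=\sqrt{1+2\sigma^2}$. Then, for $n\ge3$,*
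$$\Phi_n^2\asymp\big(n\sqrt{\log n}\big)^{-\alpha},\qquad \alpha=\frac{\operatorname{artanh}\big(\tau/(1+\sigma_e^2)\big)}{\operatorname{artanh}(1/\tau)}\in(0,1),$$
*with constants depending only on $\sigma$ and $\sigma_e$.* The proof is in Appendix D.

For example, let $\sigma_e^2=\frac12$ and $\sigma^2<\frac14$. A Gaussian integral gives $\mathbb E_{\pi_b}[w(x,e)^2]\le2/\sqrt3$, so MDR has MSE at most $3/n$ under Assumption 3.2. DM has MSE at most $1/(4n)$ under Assumption 3.1. Yet the minimax exponent $\alpha$ over their union tends to zero as $\sigma\to0$.

Finally, the Gaussian design is the limit of categorical ones. Let $\pi_0(a)>0$ and $p_0(e|a)>0$ be a policy and an embedding distribution on finite sets, with $p_0$ not constant in $a$. Consider the conditional expectation operator between mean-zero functions of $e$ and of $a$. Let $\rho_1,\dots,\rho_d\in(0,1)$ be its nonzero singular values, with orthonormal singular functions satisfying
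$$\mathbb E[\chi_j(e)|a]=\rho_j\phi_j(a),\qquad \mathbb E[\phi_j(a)|e]=\rho_j\chi_j(e).$$

For a function $\eta$ with $\mathbb E_{\pi_0}[\eta]=0$, form the design with $M$ coordinates
$$\pi_b(a)=\prod_{k=1}^M\pi_0(a_k),\qquad \pi_e(a)=\prod_{k=1}^M\pi_0(a_k)\Big(1+\frac{\eta(a_k)}{\sqrt M}\Big),\qquad p(e|a)=\prod_{k=1}^Mp_0(e_k|a_k).$$

**Proposition 5.3 (Categorical Embeddings).** *For each $n$, as $M\to\infty$, $\Phi_n$ converges to its value in the Gaussian design with $\mu=0$, $\Sigma=\operatorname{diag}(\rho_j^2)$, $\Gamma=I-\Sigma$, and $\pi_e=\mathcal N(\theta,\Sigma)$, where $\theta_j=\rho_j\mathbb E_{\pi_0}[\eta\phi_j]$.* The proof is in Appendix E.

In this design the marginal weight has second moment at most $\exp(|\theta|^2)$, while $D(\theta)/|\theta|^2\to\infty$ as $\max_j\rho_j\to0$. The separation by an arbitrary power therefore occurs with finite action and embedding spaces too.

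## 6. Conclusion and Future Work

MDR cannot in general inherit the guarantee of DM while keeping the accuracy that logged embeddings provide. The best accuracy compatible with both guarantees is that of a deconvolution problem. We solved this problem sharply for Gaussian embeddings.

Our upper bounds assume a known design and a fixed regression model. The Gaussian constants are for fixed dimension, and we have not optimized the remainder $(\log n)^{-1/8}$. Proposition 5.3 concerns policies that differ by order $M^{-1/2}$ in each coordinate. The exact exponent when they differ by a constant in each coordinate remains open.

## References

- Batenkov, D., Demanet, L., and Mhaskar, H. N. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019.
- Cai, T. T. and Low, M. G. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32, 2004.
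- Chandak, K., Liu, V., and Lee, H. Context-action embedding learning for off-policy evaluation in contextual bandits. arXiv:2509.00648, 2025.
- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.
- Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.
- Dudík, M., Erhan, D., Langford, J., and Li, L. Doubly robust policy evaluation and optimization. *Statistical Science*, 29, 2014.
- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
- Hirshberg, D. A. and Wager, S. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.
- Juditsky, A. and Nemirovski, A. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355, 2018.
- Liu, Y., Levis, A. W., Yang, S., and Han, L. Causal effect estimation under uncertain statistical surrogacy. arXiv:2611.26289, 2026.
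- Mou, W., Ding, P., Wainwright, M. J., and Bartlett, P. L. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.
- Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- Rasmussen, C. E. and Williams, C. K. I. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
- Saito, Y. and Joachims, T. Off-policy evaluation for large action spaces via embeddings. *ICML*, 2022.
- Saito, Y., Ren, Q., and Joachims, T. Off-policy evaluation for large action spaces via conjunct effect modeling. *ICML*, 2023.
- Severini, T. A. and Tripathi, G. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics*, 170, 2012.
- Shimizu, T. and Forastiere, L. Doubly robust estimator for off-policy evaluation with large action spaces. arXiv:2308.03443, 2023.
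- Swaminathan, A., et al. Off-policy evaluation for slate recommendation. *NeurIPS*, 2017.
- Thangavelu, S. *Lectures on Hermite and Laguerre Expansions*. Princeton University Press, 1993.
- Wang, Y.-X., Agarwal, A., and Dudík, M. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.
- Zworski, M. *Semiclassical Analysis*. American Mathematical Society, 2012.

## A. Proof of the general minimax bounds

We use Le Cam's two-point method in the following form.

**Lemma A.1.** *Consider two Bernoulli reward models whose values differ by $G$. Let $q$ and $q'$ be their success probabilities given the other logged variables, and suppose that*
$$J:=n\,\mathbb E_{\pi_b}\Big[\frac{(q-q')^2}{q(1-q)}\Big]\le2 .$$
*Then every estimator has RMSE at least $\frac G2\big(1-\sqrt{J/2}\big)^{1/2}$ under one of the two models.*

*Proof.* The Kullback–Leibler divergence between the laws of the data is at most $J$. By Pinsker's inequality, the minimum of their densities has mass at least $1-\sqrt{J/2}$. The two squared errors always sum to at least $G^2/2$. Integrating this sum against that minimum and dividing by two proves the claim. ∎

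**Proof of Proposition 4.1.**

*Duality.* For any $u$ and any $g$ feasible in (2),
$$\langle p_\star,g\rangle=\langle p_\star-T^*u,g\rangle+\mathbb E_{\pi_b}[u\,Tg]\le\|p_\star-T^*u\|_1+n^{-1/2}\|u\|_b .$$

Conversely, $\nu(f)=\inf_u\{\|f-T^*u\|_1+n^{-1/2}\|u\|_b\}$ is a seminorm on $L^1$. The Hahn–Banach theorem gives a linear functional $\ell$ with $|\ell|\le\nu$ and $\ell(p_\star)=\Phi_n$. Since $\nu\le\|\cdot\|_1$, we have $\ell=\langle\cdot,g\rangle$ for some $g$ with $|g|\le1$. Moreover,
$$\|Tg\|_b^2=\ell(T^*Tg)\le\nu(T^*Tg)\le n^{-1/2}\|Tg\|_b .$$
So $g$ is feasible, which proves (2).

*Upper bounds.* The bias of DDR is
$$\mathbb E_{\pi_b}[u(x,a)\Delta(x,a)]-\mathbb E_{\pi_e}[\Delta(x,a)].$$
It vanishes under Assumption 3.1. Under Assumption 3.2 it equals
$$\langle T^*u-p_\star,\Delta\rangle,\tag{3}$$
which is at most $\|p_\star-T^*u\|_1$ in absolute value.

The standard deviation of DDR is at most $(\frac12+\|u\|_b)/\sqrt n$. Also $\Phi_n\ge n^{-1/2}$, because $g\equiv n^{-1/2}$ is feasible in (2). Taking the infimum over $u$ gives both upper bounds.

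*Lower bounds.* Let $g$ attain (2), and take Bernoulli rewards with means
$$q_1=\hat q+\tfrac\kappa2\,g(x,e),\qquad q_2=\hat q+\tfrac\kappa2\big(g(x,e)-Tg(x,a)\big).$$
Both lie in $[0,1]$. The first satisfies Assumption 3.2 and the second satisfies Assumption 3.1. Their values differ by $\kappa\Phi_n/2$.

The two models differ only by $\frac\kappa2Tg$, even when $e$ is observed. Since $q_1(1-q_1)\ge3\kappa/8$, we get $J\le2\kappa/3\le1/3$. Lemma A.1 gives
$$\mathcal R_n^{\rm dr}\ge\frac{\kappa\Phi_n}{4\sqrt2}\ge\frac{\kappa\Phi_n}6 .$$

For $\mathcal R_n^{\rm hid}$, compare $q_1$ with $\hat q$. Both satisfy Assumption 3.2, and their success probabilities given $(x,a)$ differ by $\frac\kappa2Tg$. The same computation applies. ∎

**Proof of Proposition 4.2.** The choice $u=w$ gives $\sqrt n\,\Phi_n\le\|w\|_b$.

For the converse, let $w_K=\min\{w,K\}$. The matrix $p(e|a)$ has a right inverse, so $Tg=w_K$ for some bounded $g$. For large $n$, the function $g/(\sqrt n\|w_K\|_b)$ is feasible in (2). Hence
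$$\liminf_n\sqrt n\,\Phi_n\ge\frac{\mathbb E_{\pi_b}[w\,w_K]}{\|w_K\|_b}\ge\|w_K\|_b .$$
Now let $K\to\infty$. ∎

## B. Proof of the localization lemma

We first diagonalize $T^*T$. This controls only $L^2$ norms, whereas (1) and (2) involve $L^1$ and $L^\infty$. Lemma B.3 bridges the gap by showing that a smooth spectral cutoff acts like a spatial cutoff in both norms. The diagonalization is the classical one for Gaussian kernels (Rasmussen and Williams, 2006, Section 4.3). Expressing a cutoff through a unitary group is a standard semiclassical device (Zworski, 2012).

**Normalization.** Subtract $\mu(x)$ from $a$ and $e$ and apply a common linear map. We may then assume $\mu=0$, $\Gamma=I$, and $\Sigma=\operatorname{diag}(\sigma_j^2)$. This changes none of the quantities in Proposition 5.1.

In this appendix we fix the context and omit it. In Appendices B and C, the constants $c,C>0$ depend only on the $\sigma_j$. Let $\gamma_a$ be the density of $\mathcal N(a,I)$, and put
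$$\tau_j=\sqrt{1+2\sigma_j^2},\qquad \beta_j=\log\frac{\tau_j+1}{\tau_j-1}.$$
Substituting $t=2v-1$ in the definition of $D$ gives
$$D(e)=\sum_j\frac{e_j^2}2\int_{-1}^1\frac{dt}{\tau_j^2-t^2}=\sum_j\frac{\beta_je_j^2}{2\tau_j}.\tag{4}$$

**Hermite functions.** We use two standard facts (Thangavelu, 1993, Chapter 1). The Hermite functions $h_k$ form an orthonormal basis of $L^2(\mathbb R)$ with $Nh_k=kh_k$, where $N=\frac12(z^2-\partial_z^2-1)$. For complex $|B|<1$, Mehler's formula states that
$$\sum_{k\ge0}B^kh_k(z)h_k(z')=\frac1{\sqrt{\pi(1-B^2)}}\exp\Big(-\frac{1-B}{1+B}\frac{(z+z')^2}4-\frac{1+B}{1-B}\frac{(z-z')^2}4\Big).\tag{5}$$

Let $H=\sum_j\beta_jN_j$, where $N_j$ acts as $N$ in the variable $e_j/\sqrt{\tau_j}$. Its orthonormal eigenfunctions are $\psi_k(e)=\prod_j\tau_j^{-1/4}h_{k_j}(e_j/\sqrt{\tau_j})$, with eigenvalues $\sum_j\beta_jk_j$.

**Lemma B.1.** *On $L^2(\mathbb R^d)$, we have $T^*T=\lambda\exp(-H)$, where $\lambda=\prod_j\big(\sqrt\pi(\tau_j+1)\big)^{-1}$.*

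*Proof.* The kernel of $T^*T$ is the joint density of two embeddings drawn independently from the same action $a\sim\pi_b$. It factors over coordinates. Each factor is
$$\frac1{2\pi\tau}\exp\Big(-\frac{(e+e')^2}{4\tau^2}-\frac{(e-e')^2}4\Big).$$
Compare this with (5) at $B=(\tau-1)/(\tau+1)=\exp(-\beta)$, $z=e/\sqrt\tau$, and $z'=e'/\sqrt\tau$. ∎

**Lemma B.2.** *Let $U_t(a,e)=(\exp(itH)\gamma_a)(e)-\exp(itD(e))\gamma_a(e)$.*

1. *For all $t$ and $a$, the $L^1$ and $L^\infty$ norms of $U_t(a,\cdot)$ are at most $C$.*
2. *If $\delta:=|t|+|a|^2|t|^3\le1$, then $|U_t(a,e)|\le C\delta\exp(-c|e-a|^2)$.*

*Proof.* Both terms of $U_t$ are products over coordinates. By telescoping, it suffices to treat $d=1$.

Put $z=e/\sqrt\tau$, $y=a/\sqrt\tau$, and $s=\beta t$, so that $tH=sN$ and $tD=sz^2/2$. Define
$$Z_s=\cos s-i\tau\sin s,\qquad A_s=\frac{iZ_s'}{Z_s},\qquad G_s(\xi)=\frac{\exp(-is/2-A_s\xi^2/2)}{\sqrt{2\pi Z_s}},$$
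with the square root continuous in $s$. Then $A_0=\tau$ and $\gamma_a(e)=G_0(z-y)$.

From $Z_s''=-Z_s$ we get $A_s'=i(A_s^2-1)$, and hence $\partial_sG_s=iNG_s$. Direct differentiation shows that the right side of the next display solves the same equation. It equals $\gamma_a$ at $s=0$, so
$$\exp(isN)\gamma_a=G_s(z-y\cos s)\,\exp\!\big(iy\sin s\,(z-\tfrac y2\cos s)\big).\tag{6}$$

We have $1\le|Z_s|\le\tau$ and $\operatorname{Re}A_s=\tau/|Z_s|^2\ge1/\tau$. Thus $G_s(\xi)$ and its first partial derivatives in $s$ and $\xi$ are bounded by $C\exp(-c\xi^2)$, uniformly in $s$. This proves part 1.

For part 2, put $\xi=z-y$. Since $2|a|t^2\le\delta\le1$, each of $|s|$, $|y|s^2$, and $y^2|s|^3$ is at most $C\delta$. In particular $|y(1-\cos s)|\le C\delta$, and the mean value theorem gives
$$\big|G_s\big(\xi+y(1-\cos s)\big)-G_0(\xi)\big|\le C\delta\exp(-c\xi^2).$$
The phase of the last factor in (6), minus $sz^2/2$, equals
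$$y\xi(\sin s-s)+y^2\big(\sin s-\tfrac14\sin2s-\tfrac s2\big)-\tfrac12s\xi^2 .$$
Both bracketed terms are $O(|s|^3)$, so this is at most $C\delta(1+\xi^2)$ in absolute value. Combining the two estimates proves part 2. ∎

From now on, set
$$L=\log n,\qquad W=L^{3/8},\qquad \varepsilon=L^{-1/8},\qquad R=C_0\sqrt L .$$
The constant $C_0$ is chosen so that $D_0(e)\ge3L$ whenever $|e|\ge R/2$. Fix a smooth function $F:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

**Lemma B.3 (Localization).** *For any real $\ell$, let $m(v)=F((v-\ell)/W)$ and*
$$K(a,e)=(m(H)\gamma_a)(e)-m(D(e))\gamma_a(e).$$
*For large $n$,*
$$\sup_{|a|\le R}\int|K(a,e)|\,de\le C\varepsilon,\qquad \sup_e\int_{|a|\le R}|K(a,e)|\,da\le C\varepsilon .$$

*Proof.* Write $F'(v)=\int\varphi(\omega)\exp(i\omega v)\,d\omega$, where $\varphi$ is a Schwartz function. Then
$$F(v)=1+\int\varphi(\omega)\frac{\exp(i\omega v)-1}{i\omega}\,d\omega .$$
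Substitute $(H-\ell)/W$ and $(D-\ell)/W$ for $v$, and apply both operators to $\gamma_a$. The integrals converge in $L^2$, because $H\gamma_a$ and $D\gamma_a$ lie in $L^2$. Subtracting gives
$$|K(a,e)|\le\int\frac{|\varphi(\omega)|}{|\omega|}\,|U_{\omega/W}(a,e)|\,d\omega .$$

Suppose that $|a|\le R$ and $|\omega|\le L^{1/48}$. Since $R^2/W^3=C_0^2\varepsilon$, the quantity $\delta$ of Lemma B.2 satisfies
$$\delta\le C\varepsilon(|\omega|+|\omega|^3)\le1$$
for large $n$. By part 2, these frequencies contribute at most $C\varepsilon\exp(-c|e-a|^2)$. The integral of this bound in either variable is at most $C\varepsilon$.

By part 1, the other frequencies contribute at most $CR^d\int_{|\omega|>L^{1/48}}|\varphi(\omega)|\,d\omega$ to either integral. This decays faster than any power of $L$. ∎

## C. Proof of the effective embedding support

We keep the notation of Appendix B. All quantities in Proposition 5.1 lie in $[0,1]$, so we may assume that $n$ is large.

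**Step 1: thin shells have small mass.** For $Q\in\{D,D_0\}$ and every $a$,
$$\int_{|Q(e)-L|\le2W}\gamma_a(e)\,de\le\frac{CW}{\sqrt L}=C\varepsilon .\tag{7}$$
Indeed, on the shell some coordinate satisfies $|e_j|\ge c\sqrt L$, and there $|\partial_jQ|\ge c\sqrt L$. With the other coordinates fixed, $e_j$ is confined to two intervals of length at most $CW/\sqrt L$. Its density is bounded, so summing over $j$ gives (7).

**Step 2: a weight that reproduces the inside of the ellipsoid.** Take $\ell=L-2W$ in Lemma B.3. For each context, put
$$f=\int_{|a|\le R}\gamma_a\,\pi_e(da|x),\qquad u=\lambda^{-1}T\exp(H)\,m(H)f .$$
The operator $m(H)$ has finite rank, so $u$ is well defined and measurable in $x$.

Note that $\|f\|_2\le\|\gamma_0\|_2$ and that $m$ vanishes above $L-W$. Lemma B.1 then gives
$$T^*u=m(H)f,\qquad \|u\|_b^2=\lambda^{-1}\langle f,\exp(H)m(H)^2f\rangle\le Cn\exp(-W).$$

We compare $T^*u$ with $\mathbb I\{D\le L\}p_\star$ through three estimates.

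- The first bound of Lemma B.3 gives $\|m(H)f-m(D)f\|_1\le C\varepsilon$.
- The function $m(D)$ vanishes for $|e|\ge R/2$, and $p_\star-f$ comes from actions with $|a|>R$. Hence $\|m(D)(p_\star-f)\|_1\le\int_{|e|>R/2}\gamma_0\le C\varepsilon$.
- By (7), $\|(m(D)-\mathbb I\{D\le L\})p_\star\|_1\le C\varepsilon$.

Therefore
$$\|T^*u-\mathbb I\{D\le L\}p_\star\|_1\le C\varepsilon,\qquad \|u\|_b/\sqrt n\le C\varepsilon .\tag{8}$$
By (1), $\Phi_n\le P_n+C\varepsilon$.

**Step 3: an undetectable reward outside the ellipsoid.** Now take $\ell=L+W$, and put
$$f=\int_{|a|\le R}\gamma_a\,da,\qquad g_0=f-m(H)f .$$
Here $0\le f\le1$ and $\|f\|_2^2\le CR^d$. Also $1-f(e)\le C\varepsilon$ for $|e|\le R/2$.

Since $1-m$ vanishes below $L+W$, Lemma B.1 gives
$$\|Tg_0\|_b^2=\lambda\langle f,\exp(-H)(1-m(H))^2f\rangle\le CR^d\exp(-W)/n .$$
The second bound of Lemma B.3 gives $|g_0-(1-m(D))f|\le C\varepsilon$ everywhere.

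Let $g_1$ equal $g_0$ on $\{|e|\le R/2\}$ and $1$ elsewhere. Then, for some constant $C_1\ge2$,
$$|g_1-(1-m(D))|\le C_1\varepsilon\quad\text{on }\mathbb R^d .$$
Under $\pi_b$, the variable $2D_0(e)$ is chi-squared with $d$ degrees of freedom. Jensen's inequality therefore gives
$$\|T(g_1-g_0)\|_b^2\le C\,\mathbb P_{\pi_b}(D_0\ge3L)\le Cn^{-2}.$$

Put $g=g_1/(1+2C_1\varepsilon)$. Using (7) for the last claim, we obtain for large $n$
$$|g|\le1-\varepsilon,\qquad \sup g-\inf g\le1,\qquad n\|Tg\|_b^2\le\varepsilon^3,\qquad \mathbb E_{\pi_e}[g]\ge P_n-C\varepsilon .\tag{9}$$
By (2), $\Phi_n\ge P_n-C\varepsilon$. This proves the first assertion.

**Step 4: lower bounds for $\hat q\equiv\frac12$.** For $\mathcal R_n^{\rm dr}$, compare the means $\frac12+\frac12g$ and $\frac12+\frac12(g-Tg)$. They satisfy Assumptions 3.2 and 3.1, respectively. By (9), both lie in $[0,1]$, and $J\le\varepsilon^2$. Lemma A.1 gives $\mathcal R_n^{\rm dr}\ge P_n/4-C\varepsilon$.

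For $\mathcal R_n^{\rm hid}$, compare $\frac12\pm\frac12g$. Given $(x,a)$, the success probabilities are $\frac12\pm\frac12Tg$, so $J\le4\varepsilon^2$. Hence $\mathcal R_n^{\rm hid}\ge P_n/2-C\varepsilon$.

For $\mathcal R_n^{\rm emb}$, compare $\frac12\pm\frac12\mathbb I\{D_0>L+W\}$. By (7), the values differ by at least $P_n^0-C\varepsilon$. The laws of the data are within total variation distance
$$n\,\mathbb P_{\pi_b}(D_0>L+W)\le CL^{d/2}\exp(-W)\le C\varepsilon .$$
The argument of Lemma A.1 gives $\mathcal R_n^{\rm dr}\ge\mathcal R_n^{\rm emb}\ge P_n^0/2-C\varepsilon$.

**Step 5: upper bounds for $\hat q\equiv\frac12$.** With $u$ from Step 2, define
$$S=\frac1n\sum_iu(x_i,a_i)\big(r_i-\tfrac12\big),\qquad S_0=\frac1n\sum_iw(x_i,e_i)\,\mathbb I\{D_0(e_i)\le L-W\}\big(r_i-\tfrac12\big).$$
Since $p_\star\le C$ and $p(e|x,\pi_b)=c\exp(-D_0(e))$, the truncated weight has second moment at most $Cn\exp(-W)$. So both statistics have standard deviation at most $C\varepsilon$. Below, $O(\varepsilon)$ denotes a random variable with $L^2$ norm at most $C\varepsilon$.

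Under Assumption 3.2, write $V(\pi_e)-\frac12=v_1+v_2+v_3$. The three terms are the contributions to $\mathbb E_{\pi_e}[\Delta]$ from the sets $\{D\le L\}$, $\{D_0\le L<D\}$, and $\{D_0>L\}$. Since $|\Delta|\le\frac12$,
$$|v_2|\le\frac{P_n-P_n^0}2,\qquad |v_3|\le\frac{P_n^0}2 .$$
By (7) and (8),
$$S=v_1+O(\varepsilon),\qquad S_0=v_1+v_2+O(\varepsilon).$$
Thus $\frac12+S$ gives the upper bound on $\mathcal R_n^{\rm hid}$. The truncated MDR estimator $\frac12+S_0$ gives the upper bound on $\mathcal R_n^{\rm emb}$.

For $\mathcal R_n^{\rm dr}$, let $Y$ be $S_0-S$ clipped to absolute value at most $(P_n-P_n^0)/2$. Let $I$ be the smallest interval containing $0$ and $[Y-P_n^0/2,\ Y+P_n^0/2]$. Its length is
$$\max\{P_n^0,\ |Y|+P_n^0/2\}\le\max\{P_n^0,\ P_n/2\}.$$

Under Assumption 3.2, $V(\pi_e)-\frac12-S=Y+v_3+O(\varepsilon)$. Under Assumption 3.1, $V(\pi_e)=\frac12$ and $\mathbb E[S]=0$, so $V(\pi_e)-\frac12-S=O(\varepsilon)$. In both cases this quantity lies within $O(\varepsilon)$ of $I$. Adding the midpoint of $I$ to $\frac12+S$ therefore gives RMSE at most $\max\{P_n^0/2,\ P_n/4\}+C\varepsilon$. ∎

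## D. Proof of the polynomial rate

Constants may now depend on $\sigma_e$ as well. By Lemma B.1, $T^*T\psi_j=\lambda_j\psi_j$ with $\lambda_j=\lambda\exp(-\beta j)$. The density $p_\star$ is that of $\mathcal N(0,v)$, where $v=1+\sigma_e^2>\tau^2$. Put
$$\zeta=\frac{v-\tau}{v+\tau}=\exp(-\alpha\beta).$$
Since $\tau/v<1/\tau$, we have $0<\alpha<1$.

Formula (5) with $z'=0$ and $B=i\sqrt\zeta$ expands a multiple of $\exp(-\tau z^2/(2v))$. So the coefficients $c_j=\langle p_\star,\psi_j\rangle$ satisfy
$$|c_j|=C\zeta^{j/2}|h_j(0)|.$$
Here $h_j(0)=0$ for odd $j$. For even $j$,
$$h_j(0)^2=\pi^{-1/2}\,2^{-j}\binom j{j/2}\asymp(j+1)^{-1/2}.$$
Choose an even $k\ge0$ with $\exp(\beta k)\asymp n\sqrt{\log n}$, so that $k+1\asymp\log n$. It suffices to prove that $\Phi_n\asymp\zeta^{k/2}$.

*Upper bound.* Let $u=\sum_{j<k}c_jT\psi_j/\lambda_j$. Since $\alpha<1$,
$$\|u\|_b^2=\sum_{j<k}\frac{c_j^2}{\lambda_j}\le C(k+1)^{-1/2}\zeta^k\exp(\beta k)\le Cn\zeta^k .$$
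The identity $\int z^2h_j^2\,dz=j+\frac12$ and the Cauchy–Schwarz inequality with weight $j+1+z^2$ give $\|\psi_j\|_1\le C(j+1)^{1/4}$. Hence
$$\|p_\star-T^*u\|_1\le\sum_{j\ge k}|c_j|\,\|\psi_j\|_1\le C\zeta^{k/2}.$$
By (1), $\Phi_n\le C\zeta^{k/2}$.

*Lower bound.* Let $h=h_{k+1}$. This function is odd and satisfies $h''=(z^2-b)h$ with $b=2k+3$. We claim that $|h'|\le|h'(0)|$.

For $z\ge0$, the function $h'^2+(b-z^2)h^2$ has derivative $-2zh^2\le0$. This proves the claim on $[0,\sqrt b]$. Beyond $\sqrt b$, the function $h^2$ is convex and tends to zero, so $hh'\le0$. There $(h'^2)'=2(z^2-b)hh'\le0$, and the claim follows by symmetry.

The Hermite recurrences give
$$h'=\sqrt{\tfrac{k+1}2}\,h_k-\sqrt{\tfrac{k+2}2}\,h_{k+2},\qquad h'(0)=\sqrt{2(k+1)}\,h_k(0).$$
Consequently, the function
$$g(e)=\frac{h'(e/\sqrt\tau)}{h'(0)}=\frac{\tau^{1/4}}{2h_k(0)}\Big(\psi_k(e)-\sqrt{\tfrac{k+2}{k+1}}\,\psi_{k+2}(e)\Big)$$
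satisfies $|g|\le1$ and
$$\|Tg\|_b^2\le C\sqrt{k+1}\,\exp(-\beta k)\le C/n .$$

Since $\sqrt{(k+2)/(k+1)}\,|c_{k+2}|=\zeta|c_k|$, we also have $|\langle p_\star,g\rangle|\ge c(1-\zeta)\zeta^{k/2}$. A constant multiple of $\pm g$ is feasible in (2), so $\Phi_n\ge c\zeta^{k/2}$. ∎

## E. Proof of the categorical limit

Let $\Phi_n^{\rm G}$ be the value in the Gaussian design. Put $\chi=(\chi_1,\dots,\chi_d)$ and $Y=M^{-1/2}\sum_k\chi(e_k)$. Define $Y'$ in the same way from a second embedding, drawn independently given the same action.

By the central limit theorem, $Y\Rightarrow\mathcal N(\theta,I)$ under $\pi_e$. Under $\pi_b$,
$$(Y,Y')\Rightarrow\mathcal N\left(0,\begin{pmatrix}I&\Sigma\\ \Sigma&I\end{pmatrix}\right).$$
These limits are the laws of $e$ and of $(e,e')$ in the Gaussian design.

*Lower limit.* Fix $\delta>0$. Mollify a maximizer of (2) in the Gaussian design and shrink it slightly. By dominated convergence, this gives a continuous $g$ with $|g|\le1$, $\|Tg\|_b<n^{-1/2}$, and objective at least $\Phi_n^{\rm G}-\delta$.

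In the categorical design, the function $g(Y)$ has objective $\mathbb E_{\pi_e}[g(Y)]$ and squared constraint $\mathbb E_{\pi_b}[g(Y)g(Y')]$. Both converge to their Gaussian values. So $g(Y)$ is feasible for large $M$, and $\liminf_M\Phi_n\ge\Phi_n^{\rm G}-\delta$.

*Upper limit.* In the Gaussian design, let $u_y$ be the density of $\mathcal N(y,\Sigma)$ with respect to $\mathcal N(0,\Sigma)$. Then
$$\mathbb E_{\pi_b}[u_yu_{y'}]=\exp(y^\top\Sigma^{-1}y'),\qquad \mathbb E_{\pi_b}[u_y|e]=\exp(y^\top e-|y|^2/2).$$
These exponentials span a dense subspace of $L^2(\pi_b)$, and the objective in (1) is continuous in $u$. Some finite combination $\sum_ic_iu_{y_i}$ therefore has objective at most $\Phi_n^{\rm G}+\delta$.

In the categorical design, replace $u_y$ with
$$u_y^M(a)=\prod_{k=1}^M\Big(1+\frac1{\sqrt M}\sum_j\frac{y_j}{\rho_j}\phi_j(a_k)\Big).$$
Then $\mathbb E_{\pi_b}[u_y^Mu_{y'}^M]=(1+y^\top\Sigma^{-1}y'/M)^M$. So the norm of the combination converges to its Gaussian value.

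Moreover,
$$\mathbb E_{\pi_b}[u_y^M|e]=\Lambda_y:=\prod_{k=1}^M\Big(1+\frac{y^\top\chi(e_k)}{\sqrt M}\Big),$$
and the marginal importance weight equals $\Lambda_\theta$. The first term of (1) is therefore
$$\mathbb E_{\pi_b}\Big|\Lambda_\theta-\sum_ic_i\Lambda_{y_i}\Big| .$$

A Taylor expansion and the law of large numbers give $\log\Lambda_y=y^\top Y-|y|^2/2+o_P(1)$. Also $\mathbb E_{\pi_b}[\Lambda_y^2]=(1+|y|^2/M)^M\le\exp(|y|^2)$. By uniform integrability, the first term converges to its Gaussian value as well.

Hence $\limsup_M\Phi_n\le\Phi_n^{\rm G}+\delta$. Letting $\delta\to0$ completes the proof. ∎
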